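# Lower Bounds for Changing Constraint Preconditioners in Interior Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton system of an interior point method for quadratic programming is often preconditioned by keeping the constraint blocks and replacing the Hessian with its diagonal. We determine how much can be gained by changing the preconditioner at every iteration. The Hessian is positive definite and completely known. The constraint matrix is available only through products and through exact solves with constraint preconditioners that have a definite (1,1) block and a zero (2,2) block. For every Hessian and every family of such preconditioners we find, within a factor of 12, the number of operations that a deterministic method needs on the worst constraint matrix. For diagonal approximations of a Hessian made of many equal blocks, with many constraints and degrees of freedom, the optimal error is found exactly. If these blocks have order two, conjugate gradients with the diagonal of the Hessian come within a factor of four of it. We also construct dense Hessians on which randomized methods with diagonal approximations cannot improve on the conjugate gradient rate.

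**Keywords:** interior-point methods, constraint preconditioners, lower bounds

## 1. Introduction

A feasible interior point method for convex quadratic programming obtains its direction from the system

$$
\begin{bmatrix}-G&A^T\\ A&0\end{bmatrix}\begin{bmatrix}x\\ y\end{bmatrix}=\begin{bmatrix}-b\\ 0\end{bmatrix},\qquad G=Q+\Theta^{-1}. \tag{1}
$$

Here $Q$ is the Hessian of the objective and $\Theta$ is the positive diagonal scaling due to the barrier, so the barrier Hessian $G\in\mathcal R^{n\times n}$ is symmetric positive definite (SPD). We assume that $A\in\mathcal R^{m\times n}$ has rank $m$, that $1\le m<n$ and that $b\ne0$. A constraint preconditioner [12] is a matrix

$$
P(B)=\begin{bmatrix}-B&A^T\\ A&0\end{bmatrix},
$$

where $B$ is an SPD matrix that makes the factorization cheap.

Bergamaschi, Gondzio and Zilli [3] take $B=\operatorname{diag}(G)$. They bound the spread of the preconditioned eigenvalues by $\kappa=\kappa(B^{-1}G)$, the ratio of the extreme eigenvalues of $B^{-1}G$. For positive definite $Q$ they bound $\kappa$ independently of $\Theta$. Let $x^*$ be the primal solution of (1), and put

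$$
\operatorname{err}(\hat x)=\frac{\|\hat x-x^*\|_G}{\|b\|_{G^{-1}}},\qquad \sigma(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

Since $\|x^*\|_G\le\|b\|_{G^{-1}}$, projected conjugate gradients [10] achieve

$$
\operatorname{err}\le2\sigma(\kappa)^t \tag{2}
$$

after $t$ solves with $P(B)$.

There are two reasons to hope for more. First, $G$ is known explicitly and may itself be trivial to factorize, while conjugate gradients only multiply by it. Second, all diagonal matrices $B$ give the same sparsity pattern, so $B$ could be changed in the light of earlier results, as flexible and multi-preconditioned Krylov methods allow [11, 15].

We grant a method both advantages. It knows $G$, $b$, $m$ and a nonempty family $\mathcal B$ of SPD matrices, and its arithmetic is exact and free. It learns about $A$ through *calls* of two kinds:

- a *solve* applies $P(B)^{-1}$ to a vector, with $B\in\mathcal B$ and the vector chosen by the method;
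- a *product* applies $A$ or $A^T$ to a vector chosen by the method.

With eigenvalues in decreasing order, define the trimmed condition numbers

$$
\kappa_j=\inf_{B\in\mathcal B}\frac{\lambda_{j+1}(B^{-1}G)}{\lambda_{n-j}(B^{-1}G)},\qquad \sigma_j=\sigma(\kappa_j), \tag{3}
$$

and set $\kappa_j=1$ if $2j+1>n$. We prove that a deterministic method with $T$ calls, $t$ of them solves, has worst-case error at least $\frac12\sigma_{3T+2}^t$, provided $3T+3\le\min\{m,n-m\}$. This determines the number of calls needed, up to an absolute constant, for every $G$ and $\mathcal B$. It also shows that a single preconditioner is enough to attain that number. For randomized methods with diagonal $B$ we construct dense Hessians on which the error is at least $(\frac12-o(1))\sigma(\kappa)^t$ as $n\to\infty$.

The classical lower bounds [13], and their recent extensions to randomized methods [4, 6, 16], concern a matrix that is seen only through products. They do not apply when $G$ is known. Woodworth and Srebro [19] allow proximal steps, but in a fixed inner product. Closest to our setting are two results on splitting methods. Giselsson and Boyd [9] prove that $\sigma(\kappa)$ is the tight rate of optimally tuned Douglas–Rachford splitting, and choose one metric to minimize it. Zhang and White [20] give an equality constrained problem on which ADMM accelerated by GMRES has this rate, although they typically observe only $O(\kappa^{1/4})$ iterations. Both results concern a given iteration in a fixed metric. We know of no earlier lower bound for (1) that allows the metric to be chosen adaptively, or that is sharp for each Hessian.

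Section 2 rewrites the problem in terms of projections. Section 3 gives the upper bound. Section 4 contains the lower bounds, first for deterministic and then for randomized methods. Section 5 applies them to diagonal preconditioners, and Section 6 discusses their scope.

## 2. Linear algebra of the Newton step

### 2.1. Quadratic programming

Every pair $(G,A)$ occurs on a central path. Let $e=(1,\dots,1)^T$ and $0<\mu<\lambda_{\min}(G)$, and consider

$$
\min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=Ae,\ x\ge0,\qquad Q=G-\mu I,\quad c=\mu e-Qe.
$$

The point $e$, with zero multipliers and dual slack $\mu e$, is central for the parameter $\mu$. The Newton step towards a parameter $\mu'\neq\mu$ solves (1) with $b=(\mu'-\mu)e$; see [3, Section 2.1]. Our bounds hold for every $b\ne0$, so they apply to this step. Revealing the vector $Ae$ costs one product.

### 2.2. Projections

The substitutions

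$$
x\to G^{1/2}x,\quad b\to G^{-1/2}b,\quad A\to AG^{-1/2},\quad B\to G^{-1/2}BG^{-1/2}
$$

preserve the calls, the error and the numbers (3). *In all proofs before Section 5 we therefore take $G=I$.* Let $N=\ker A$, and let $\Pi_N$ be the orthogonal projector onto $N$. Then $x^*=\Pi_Nb$.

For an SPD matrix $B$ and a vector $f$ there is a unique pair $(x,z)$ with

$$
Bx+z=f,\qquad x\in N,\quad z\in N^\perp. \tag{4}
$$

We call it the *answer* to the *query* $(B,f)$. A solve with right-hand side $(-f,0)$ provides it. For $\tau>0$ the answer to $(B/\tau,f/\tau)$ is $(x,z/\tau)$, so $B$ may be rescaled freely. With $a=x+z$ and $w=x-z$, the equation in (4) becomes

$$
a+Sw=h,\qquad S=(B-I)(B+I)^{-1},\quad h=2(B+I)^{-1}f, \tag{5}
$$

and $x\perp z$ is equivalent to $\|a\|=\|w\|$.

Earlier answers reveal subspaces $U\subset N$ and $V\subset N^\perp$. The following lemma eliminates them. We write $D_B(N)=\det(Z^TBZ)$, where the columns of $Z$ are an orthonormal basis of $N$.

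**Lemma 2.1.** *Let $U\perp V$, $W=(U+V)^\perp$ and $d=\dim U+\dim V$. In block notation put*

$$
B'=B_{WW}-B_{WU}B_{UU}^{-1}B_{UW},\qquad f'=f_W-B_{WU}B_{UU}^{-1}f_U.
$$

*(a) For $x',z'\in W$, the equation $Bx+z=f$ has a solution with $x\in x'+U$ and $z\in z'+V$ if and only if $B'x'+z'=f'$. This solution is unique.*

*(b) $\lambda_{l+d}(B)\le\lambda_l(B')\le\lambda_l(B)$ for $1\le l\le n-d$.*

*(c) $D_B(U\oplus N')=\det(B_{UU})\,D_{B'}(N')$ for every subspace $N'\subset W$.*

**Proof:** The $U$-component of $Bx+z=f$ determines $x_U$, and the $V$-component then determines $z_V$. What remains is $B'x'+z'=f'$. For (b), apply Cauchy interlacing to the compression $B_c$ of $B$ to $U\oplus W$, and again to $(B')^{-1}$, which is the compression of $B_c^{-1}$ to $W$. Part (c) is the determinant formula for a Schur complement. □

## 3. Iterative methods

The upper bound combines two known ideas: a Peaceman–Rachford type iteration [7, 9] and the separate treatment of outlying eigenvalues [1]. We give the proof because the constant $\frac12$ turns out to be exact.

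**Proposition 3.1.** *Let $B\in\mathcal B$, $2j+1\le n$ and $\kappa=\lambda_{j+1}(B^{-1}G)/\lambda_{n-j}(B^{-1}G)$. There is a deterministic method that makes at most $2j+t$ solves, all with $P(B)$, and no products, and has $\operatorname{err}\le\frac12\sigma(\kappa)^t$ for every $A$.*

**Proof:** Suppose first that $j=0$, and write $\sigma=\sigma(\kappa)$. Scale $B$ to have its spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, so that $\|S\|\le\sigma$. Start with $r_0=b$. Let $(x_i,z_i)$ answer the query $(B,\frac12(B+I)r_i)$, and put

$$
a_i=x_i+z_i,\qquad r_{i+1}=r_i-(1-\sigma^2)a_i.
$$

By (5), $\|r_i-a_i\|\le\sigma\|a_i\|$. Hence

$$
\|r_{i+1}\|^2-\sigma^2\|r_i\|^2=(1-\sigma^2)\big(\|r_i-a_i\|^2-\sigma^2\|a_i\|^2\big)\le0.
$$

Return $\hat x=(1-\sigma^2)\sum_{i<t}x_i+\frac12r_t$. Then $x^*-\hat x=(\Pi_N-\frac12I)r_t$, which has norm $\frac12\|r_t\|\le\frac12\sigma^t\|b\|$.

For $j>0$, move the outlying eigenvalues of $B$ to the ends of $[\lambda_{n-j}(B),\lambda_{j+1}(B)]$. This gives a matrix $\tilde B=B+\sum_{l=1}^{2j}\gamma_lv_lv_l^T$ with condition number $\kappa$. A pair $(x,z)$ answers $(\tilde B,f)$ exactly when it answers $(B,f-\sum c_lv_l)$ with $c_l=\gamma_lv_l^Tx$. Once the answers to all $(B,v_l)$ and to $(B,f)$ are known, this is an explicit linear system for the $c_l$. After $2j$ preliminary solves, each query with $\tilde B$ therefore costs one solve. □

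## 4. Lower bounds

We first reduce arbitrary calls to queries. Fix an auxiliary SPD matrix $\Lambda$, which need not belong to $\mathcal B$, and let $\langle z,z'\rangle_\Lambda=z^T\Lambda^{-1}z'$. We use only matrices $A$ with $A\Lambda^{-1}A^T=I$. Such a matrix is specified by its null space $N$ and an isometry $A^T$ from $\mathcal R^m$ onto $(N^\perp,\langle\cdot,\cdot\rangle_\Lambda)$.

The isometry can be built as it is needed. Suppose it has been defined on $Y\subset\mathcal R^m$, with image $V$. Two operations extend it.

- **(O1)** *Given $z\in N^\perp$, find $y$ with $A^Ty=z$.* If $z\notin V$, choose a unit vector in $Y^\perp$. Map it to the $\Lambda$-normalized component of $z$ that is $\Lambda$-orthogonal to $V$.
- **(O2)** *Given $y$, find $A^Ty$.* If $y\notin Y$, obtain a new vector $z\in N^\perp\setminus V$. Map the normalized component of $y$ in $Y^\perp$ to the $\Lambda$-normalized component of $z$ that is $\Lambda$-orthogonal to $V$.

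The calls are then answered as follows.

- A product $A^Ty$ is (O2).
- For a product $Av$, let $(x,z)$ answer $(\Lambda,\Lambda v)$, and find $y$ with $A^Ty=z$. Then $Av=A\Lambda^{-1}z=y$.
- For a solve with right-hand side $(f,g)$, compute $x_0=\Lambda^{-1}A^Tg$ by (O2). Let $(x,z)$ answer $(B,-f-Bx_0)$, and find $y$ with $A^Ty=-z$. The result is $(x_0+x,y)$.

Throughout, $U$ is the span of the vectors $x$ in the answers so far, and $V$ is the span of all the vectors $z$. We put

$$
W=(U+V)^\perp,\qquad r=\Pi_Wb.
$$

The solutions compatible with this information lie on a sphere of diameter $\|r\|$, the hypercircle of Prager and Synge [14]. We shall show that $\|r\|$ decreases slowly. Choosing $\Lambda$ very ill-conditioned will make the products almost useless.

### 4.1. Deterministic methods

We construct the answers while the method runs, following the resisting oracle technique of [13]. One step is provided by the next lemma.

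**Lemma 4.1.** *Let $B$ be SPD on a space $W$. Suppose that its fifth largest eigenvalue is at least $\kappa>1$ times its fifth smallest. For all $r,f\in W$ with $f\ne0$ there are orthogonal vectors $x,z\in W$ such that $Bx+z=f$ and*

$$
\operatorname{dist}(r,\operatorname{span}\{x,z\})\ge\sigma(\kappa)\|r\|.
$$

**Proof:** Write $\sigma=\sigma(\kappa)$. After rescaling $B$ and $f$, the matrix $S$ in (5) has at least five eigenvalues in $[\sigma,1)$ and at least five in $(-1,-\sigma]$. Each of the two corresponding invariant subspaces contains a nonzero vector orthogonal to $h$, $Sh$, $r$ and $Sr$. A suitable nonzero combination $w$ of these two vectors satisfies

$$
w^TSw=0,\qquad \sigma\|w\|\le\|Sw\|<\|w\|.
$$

Scale $w$ so that $\|w\|^2-\|Sw\|^2=\|h\|^2$, and put $a=h-Sw$. Then $\|a\|^2=\|h\|^2+\|Sw\|^2=\|w\|^2$ and $a^Tw=0$. The vectors $x=\frac12(a+w)$ and $z=\frac12(a-w)$ are thus orthogonal and satisfy $Bx+z=f$.

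Since $r^Tw=0$ and $r^Ta=r^Th$, the projection of $r$ onto their span has squared length

$$
\frac{(r^Th)^2}{\|a\|^2}\le\frac{\|w\|^2-\|Sw\|^2}{\|w\|^2}\,\|r\|^2\le(1-\sigma^2)\|r\|^2.\qquad\square
$$

**Theorem 4.2.** *Let $0\le t\le T$ and $3T+3\le\min\{m,n-m\}$. For all $G$, $b\neq0$ and $\mathcal B$, every deterministic method that makes at most $T$ calls, at most $t$ of them solves, satisfies*

$$
\sup_A\ \operatorname{err}\ \ge\ \tfrac12\,\sigma_{3T+2}^{\,t}.
$$

**Proof:** Put $j=3T+2$. If $\kappa_j=1$ and $t\ge1$ there is nothing to prove, so we exclude this case. Since $n\ge2j+2$, we can choose $\Lambda$ with $\lambda_{j+1}(\Lambda)/\lambda_{n-j}(\Lambda)=L$ for any $L>1$.

We answer the calls while keeping $U\perp V$. When (O2) needs a new vector, we supply a nonzero vector of $W$ orthogonal to $r$. This leaves $r$ unchanged.

Each call adds at most one dimension to $U$ and two to $V$. When a query $(B,f)$ is made, we therefore have $d=\dim U+\dim V\le3T-2=j-4$. By Lemma 2.1(b), the fifth largest eigenvalue of $B'$ is at least $\lambda_{j+1}(B)$, and the fifth smallest is at most $\lambda_{n-j}(B)$.

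If $f'=0$, take $x'=z'=0$. Otherwise take $x',z'$ from Lemma 4.1 applied to $B'$, $f'$ and $r$. Lemma 2.1(a) completes them to an answer, and the enlarged spaces $U$ and $V$ are still orthogonal. The norm of $r$ is multiplied by at least $\sigma_j$ if $B\in\mathcal B$, and by at least $\sigma(L)$ if $B=\Lambda$. At termination,

$$
\|r\|\ge\sigma_j^t\,\sigma(L)^T\|b\|.
$$

The answers are correct for every $N=U\oplus N'$ with $N'\subset W$ and $\dim N'=n-m-\dim U$, and for every extension of the isometry. Since $\dim U<n-m$ and $\dim V<m$, we have $0<\dim N'<\dim W$. We may thus choose $N'$ to contain $r$, or to be orthogonal to $r$. The corresponding solutions are $\Pi_Ub+r$ and $\Pi_Ub$.

The method returns the same vector in both cases, so it misses one solution by at least $\frac12\|r\|$. Letting $L\to\infty$ completes the proof. □

For $0<\varepsilon<\frac12$, let $T(\varepsilon)$ be the least number of calls with which a deterministic method guarantees $\operatorname{err}\le\varepsilon$ for every $A$. Let $t_j$ be the least integer $t\ge1$ with $\sigma_j^t\le2\varepsilon$. For large $\kappa_j$ it is about $\frac12\sqrt{\kappa_j}\ln(1/(2\varepsilon))$.

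**Corollary 4.3.** *For all $G$, $b\neq0$, $\mathcal B$, $1\le m<n$ and $0<\varepsilon<\frac12$,*

$$
\tfrac16K\le T(\varepsilon)\le2K,\qquad K=\min\Big\{m,\ n-m,\ \min_{j\ge0}\,(j+t_j)\Big\}.
$$

*The upper bound is attained using at most one matrix $B$.*

**Proof:** The matrix $A$ is revealed by $m$ products, and projected conjugate gradients terminate after $n-m$ solves. Indices with $2j+1>n$ do not affect $K$. For the others we have $\sigma_j^{t_j+1}<2\varepsilon$. Proposition 3.1, with $B$ close enough to the infimum in (3), then gives $T(\varepsilon)\le2j+t_j+1\le2(j+t_j)$.

Now let $T=T(\varepsilon)$. With no calls both $x^*=0$ and $x^*=b$ are possible, so $T\ge1$. If $3T+3>\min\{m,n-m\}$, then $K\le3T+2$. Otherwise Theorem 4.2 gives $t_{3T+2}\le T$, and hence $K\le4T+2$. In both cases $K\le6T$. □

### 4.2. Randomized methods

Against a randomized method the distribution of $A$ must be fixed in advance. We take $n=2m$ and draw $N$ uniformly from the subspaces of dimension $m$. All methods are assumed measurable. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

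Lower bounds for products, such as those in [4, 6], use the fact that the unexplored part of a random matrix remains rotationally invariant. A solve destroys this invariance. We compute the resulting bias by a change of variables of Kac–Rice type [2], and show that it is too small to help.

Let $\overline{\operatorname{tr}}$ denote the trace divided by the dimension, and put $S_\tau=(B-\tau I)(B+\tau I)^{-1}$. Each eigenvalue of $S_\tau$ decreases from $1$ to $-1$ as $\tau$ runs over $(0,\infty)$. There is thus a unique $\tau_0$ with $\operatorname{tr}S_{\tau_0}=0$, and we define

$$
\rho(B)=\big(\overline{\operatorname{tr}}\,S_{\tau_0}^2\big)^{1/2}.
$$

Since all the eigenvalues move in the same direction,

$$
\big|\overline{\operatorname{tr}}\,S_\tau^2-\rho(B)^2\big|\le2\big|\overline{\operatorname{tr}}\,S_\tau\big|\qquad\text{for all }\tau>0. \tag{6}
$$

We shall use the following concentration inequality [18, Chapter 5]. Let $F$ be $L$-Lipschitz on the unit sphere of $\mathcal R^n$, or on $SO(n)$ with the Frobenius distance. Under the uniform distribution,

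$$
\Pr(|F-\mathbb EF|>u)\le2\exp(-cnu^2/L^2). \tag{7}
$$

In the next three lemmas, $N$ is a uniform $k$-dimensional subspace of $\mathcal R^{2k}$, with $k\ge2$. If $B$ has eigenvalues $\omega_l$, the Cauchy–Binet formula gives

$$
D_B(N)=\sum_{|I|=k}\Big(\prod_{l\in I}\omega_l\Big)Y_I. \tag{8}
$$

Here the $Y_I$ are the squared maximal minors of an orthonormal basis of $N$, written in an eigenbasis of $B$. They sum to one. They have a common distribution, which does not depend on $B$.

**Lemma 4.4.** *Let $(x,z)$ answer a fixed query $(B,f)$ with $f\ne0$, so that $x,z\ne0$ almost surely.*

*(a) The unit vector $\theta=(x/\|x\|-z/\|z\|)/\sqrt2$ has density at most $\sqrt{2\pi k}$ with respect to the uniform distribution.*

*(b) Let $B_1$ be the matrix $B'$ of Lemma 2.1 for $U=\operatorname{span}x$ and $V=\operatorname{span}z$. Given $(x,z)$, the space $N_1=N\cap x^\perp$ has density proportional to $D_{B_1}(N_1)$ with respect to the uniform distribution on the $(k-1)$-dimensional subspaces of $\{x,z\}^\perp$.*

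**Proof:** A pair of nonzero orthogonal vectors can be written uniquely as

$$
x=\alpha u,\quad z=\beta v,\qquad u=\frac{\eta+\theta}{\sqrt2},\quad v=\frac{\eta-\theta}{\sqrt2},
$$

with $\alpha,\beta>0$ and $\theta,\eta$ orthonormal. For fixed $\theta$ consider the map $F_\theta(\alpha,\beta,\eta)=Bx+z$.

This map is injective. Indeed, two points with the same image satisfy

$$
-(x-\tilde x)^TB(x-\tilde x)=(x-\tilde x)^T(z-\tilde z)=\tfrac12(\alpha\tilde\beta+\tilde\alpha\beta)(1-\eta^T\tilde\eta)\ge0,
$$

which forces $x=\tilde x$ and $z=\tilde z$.

The derivatives of $F_\theta$ in $\alpha$ and $\beta$ are $Bu$ and $v$. Its derivative in $\eta$ is $(\alpha B+\beta I)/\sqrt2$ restricted to $\{u,v\}^\perp$. Eliminating $v$ and then $u$, we find that the Jacobian has absolute value

$$
2^{1-k}(u^TBu)\det(\alpha B_1+\beta I)>0.
$$

On the other hand, for fixed $N$ the linear map $(x,z)\mapsto Bx+z$ on $N\times N^\perp$ has determinant $D_B(N)=(u^TBu)D_{B_1}(N_1)$.

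Let $\varphi(x,z,N)$ be continuous, with compact support in $\{x\ne0,\ z\ne0\}$. Let $\Phi(f)$ be its expectation at the answer to $(B,f)$. Denote by $a_k=2\pi^{k/2}/\Gamma(k/2)$ the area of the unit sphere of $\mathcal R^k$. For a continuous function $\psi$, polar coordinates in $N$ and $N^\perp$ give

$$
\int\psi\,\Phi\,df=a_k^2\ \mathbb E\int_0^\infty\!\!\int_0^\infty\psi(Bx+z)\,\varphi\,D_B(N)\,(\alpha\beta)^{k-1}\,d\alpha\,d\beta.
$$

By rotational invariance, the expectation on the right is over a uniform orthonormal pair $(\theta,\eta)$ and a conditionally uniform $N_1$. Substituting $f=F_\theta(\alpha,\beta,\eta)$, we obtain for almost every $f$

$$
\Phi(f)=\frac{2^{k-1}a_k^2}{a_{2k-1}}\ \mathbb E_\theta\left[\mathbf 1_{\{f\in\operatorname{im}F_\theta\}}\frac{(\alpha\beta)^{k-1}\,\mathbb E_{N_1}\big[\varphi\,D_{B_1}(N_1)\big]}{\det(\alpha B_1+\beta I)}\right]. \tag{9}
$$

The map $(\theta,\alpha,\beta,\eta)\mapsto(\theta,F_\theta)$ is a diffeomorphism onto an open set, and $\varphi$ has compact support. Both sides of (9) are therefore continuous, and (9) holds for every $f$. This proves (b).

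Let $e_{k-1}$ be the elementary symmetric function of degree $k-1$ in the eigenvalues of $B_1$. By (8), $\mathbb E D_{B_1}(N_1)=e_{k-1}/\binom{2k-2}{k-1}$. Also $\det(\alpha B_1+\beta I)\ge(\alpha\beta)^{k-1}e_{k-1}$. By (9) and the duplication formula, the density of $\theta$ is at most

$$
\frac{2^{k-1}a_k^2}{a_{2k-1}\binom{2k-2}{k-1}}=2\sqrt\pi\,\frac{\Gamma((k+1)/2)}{\Gamma(k/2)}\le\sqrt{2\pi k}.\qquad\square
$$

**Lemma 4.5.** *In the setting of Lemma 4.4, fix a vector $r$ and $0<\delta<1$. With probability at least $1-Ck^3\delta^{-2}e^{-c\delta^2k}$,*

$$
\operatorname{dist}(r,\operatorname{span}\{x,z\})^2\ge(\rho(B)^2-\delta)\|r\|^2.
$$

**Proof:** Let $\|r\|=1$ and $\delta_1=\delta/17$. Let $h_\tau$ be the unit vector along $(B+\tau I)^{-1}f$. We claim that, with the stated probability, the six quantities

$$
\theta^Tr,\quad\theta^TS_\tau r,\quad\theta^Th_\tau,\quad\theta^TS_\tau h_\tau,\quad\theta^TS_\tau\theta-\overline{\operatorname{tr}}\,S_\tau,\quad\theta^TS_\tau^2\theta-\overline{\operatorname{tr}}\,S_\tau^2 \tag{10}
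$$

are at most $\delta_1$ in absolute value for all $\tau>0$ simultaneously.

Use an eigenbasis of $B$ with $\omega_1\ge\dots\ge\omega_{2k}$. The diagonal entries of $S_\tau$ are monotone in $\tau$. So are the partial sums $\sum_{l\le i}(h_\tau)_l^2$, because $(\omega_{l'}+\tau)/(\omega_l+\tau)$ is nondecreasing when $l<l'$. We can thus split $(0,\infty)$ into at most $Ck^2\delta^{-2}$ intervals, on each of which these $4k$ functions vary by at most $\delta_1^2/(64k)$.

The signs of the entries of $h_\tau$ do not depend on $\tau$. Within one interval we therefore have $\|S_\tau-S_{\tau'}\|\le\delta_1/8$ and

$$
\|h_\tau-h_{\tau'}\|^2\le\sum_l\big|(h_\tau)_l^2-(h_{\tau'})_l^2\big|\le\delta_1^2/16.
$$

Hence each quantity in (10) varies there by at most $\delta_1/2$. For fixed $\tau$, each is a 2-Lipschitz function of $\theta$ with mean zero on the sphere. The claim follows from (7), Lemma 4.4(a) and a union bound.

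Assume this event, and take $\tau=\beta/\alpha$ in the notation of the previous proof. The equation $Bx+z=f$ reads

$$
\eta+S_\tau\theta=\gamma h_\tau
$$

for some $0<\gamma\le2$. Multiplying by $\theta^T$ gives $|\overline{\operatorname{tr}}\,S_\tau|\le3\delta_1$. By (6), $\|S_\tau\theta\|^2\ge\rho(B)^2-7\delta_1$, and so

$$
1=\|\gamma h_\tau-S_\tau\theta\|^2\ge\gamma^2+\rho(B)^2-11\delta_1.
$$

The vectors $\theta,\eta$ are an orthonormal basis of $\operatorname{span}\{x,z\}$, and

$$
(r^T\theta)^2+(r^T\eta)^2\le\delta_1^2+(\gamma+\delta_1)^2\le\gamma^2+6\delta_1\le1-\rho(B)^2+17\delta_1.\qquad\square
$$

Each query adds one determinant to the density of $N$. The next lemma controls their product, however ill-conditioned the matrices are.

**Lemma 4.6.** *Let $g$ be a probability density, with respect to the uniform distribution of $N$, proportional to $\prod_{l=1}^iD_{B_l}(N)$ with all $B_l$ SPD. Then $\|g\|_{L^2}\le(2k)^{6i^2}$.*

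**Proof:** We may assume $i\ge1$. Put $p=2i$, and for a positive random variable $X$ define

$$
R(X)=\|X\|_{L^p}/\exp(\mathbb E\ln X).
$$

This ratio is at least one, and it is multiplicative over independent factors.

Scale each $B_l$ so that the coefficients in (8) sum to one, and let $Y$ be one of the $Y_I$. Minkowski's inequality gives $\|D_{B_l}\|_{L^p}\le\|Y\|_{L^p}$, and concavity gives $\mathbb E\ln D_{B_l}\ge\mathbb E\ln Y$. The inequalities of Hölder and Jensen then yield

$$
\|g\|_{L^2}=\frac{\|\prod_lD_{B_l}\|_{L^2}}{\mathbb E\prod_lD_{B_l}}\le R(Y)^i.
$$

Realize $N$ as the range of a standard Gaussian $2k\times k$ matrix $Z$, with top square block $Z_1$. Then $\det(Z_1)^2=Y\det(Z^TZ)$, and the two factors are independent. Hence $R(Y)\le R(\det(Z_1)^2)$.

The variable $\det(Z_1)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_k^2$. We have $\|\chi_l^2\|_{L^p}\le l+2p$. The geometric mean of $\chi_l^2$ exceeds $\frac14$ for $l=1$ and $1$ for $l=2$. For $l\ge3$ it is at least the harmonic mean $l-2$. Therefore

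$$
R(Y)\le\frac{4\,(k+2p)!}{(2p)!\,(k-2)!}\le4k^2(k+1)^{2p}\le(2k)^{4i+2}\le(2k)^{6i}.\qquad\square
$$

**Theorem 4.7.** *Let $n=2m$, $T\ge1$, $\rho=\inf_{B\in\mathcal B}\rho(G^{-1/2}BG^{-1/2})$ and $0<\delta<\rho^2$. There is a distribution of $A$ with the following property. For every $b\neq0$, every randomized method that makes at most $T$ calls, at most $t$ of them solves, has*

$$
\operatorname{err}\ge\tfrac12(1-\delta)^{(T+1)/2}(\rho^2-\delta)^{t/2}
$$

*with probability at least $1-\delta^{-1}\exp(CT^2\ln n-c\delta^2n)$.*

**Proof:** For large $C$ the statement is empty unless $n\ge72T/\delta$, which we assume. Let $\Lambda$ have two eigenvalues of multiplicity $m$, so far apart that $\rho(\Lambda)^2\ge1-\delta/3$. Draw $N$ uniformly, and then draw the isometry $A^T$ uniformly.

*Reduction to queries.* The isometry can be sampled as it is needed. In (O1) we choose the unit vector of $Y^\perp$ uniformly. In (O2) we take $z$ from the answer to $(\Lambda,\Lambda^{1/2}\xi)$, with a fresh standard Gaussian vector $\xi$. This $z$ is the $\Lambda$-orthogonal projection of $\Lambda^{1/2}\xi$ onto $N^\perp$, so it is isotropic in $(N^\perp,\langle\cdot,\cdot\rangle_\Lambda)$, as required.

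The whole process now sees $N$ only through at most $t$ queries from $\mathcal B$ and at most $T$ queries with $\Lambda$. Its random numbers are independent of $N$, and we condition on them.

*The conditional distribution.* Queries with $f'=0$ reveal nothing, and we ignore them. After $i\le2T$ other queries we have almost surely $N=U\oplus N'$, with $\dim W=n-2i$ and $\dim N'=m-i$. We claim that the conditional density of $N'$ has the form of Lemma 4.6, with $i$ factors.

This holds for $i=0$. By Lemma 2.1(a), the next query is equivalent to the query $(B',f')$ for $N'$. By Lemma 2.1(c), each old factor becomes a constant times a factor of the same form on the smaller space. Lemma 4.4(b) and Bayes' rule add one new factor, which proves the claim.

By the Cauchy–Schwarz inequality, an event that has probability $q$ for uniform $N'$ has conditional probability at most

$$
n^{24T^2}\sqrt q. \tag{11}
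$$

*One query.* By Lemma 2.1(b), the empirical distribution functions of the eigenvalues of $B$ and $B'$ differ by at most $2i/n$. The function $(\omega-\tau_0)/(\omega+\tau_0)$ and its square both have total variation 2 on $\omega>0$. Their averages over the two spectra therefore differ by at most $4i/n$. Applying (6) to $B'$ gives

$$
\rho(B')^2\ge\rho(B)^2-12i/n\ge\rho(B)^2-\delta/3.
$$

Now use Lemma 4.5 with $\delta/3$ in place of $\delta$. Outside its exceptional event, $\|r\|^2$ is multiplied by at least $\rho^2-\delta$ if $B\in\mathcal B$, and by at least $1-\delta$ if $B=\Lambda$.

*The output.* At termination let $J'=2\Pi_{N'}-I$ on $W$, so that $x^*=\Pi_Ub+\frac12r+\frac12J'r$. Choose a unit vector $u\in W$ such that $\Pi_W(2\hat x-r)$ is a multiple of $u$. It depends only on the answers, and

$$
4\|\hat x-x^*\|^2\ge\|r\|^2-(u^TJ'r)^2.
$$

For uniform $N'$ and a fixed unit vector $v\in W$, the number $v^TJ'v$ is distributed as a traceless quadratic form of norm one at a uniform point of the sphere. Polarization and (7) give $|u^TJ'r|\le\delta\|r\|$, except with probability $4e^{-c\delta^2n}$. In that case $4\|\hat x-x^*\|^2\ge(1-\delta)\|r\|^2$.

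There are at most $2T+1$ exceptional events. Bounding each by (11) and adding the bounds proves the theorem. □

## 5. Diagonal preconditioners

We now return to the original coordinates and let $\mathcal B$ be the family of all positive diagonal matrices. For an SPD matrix $M$, let $\kappa^*(M)$ be the infimum of $\kappa(D^{-1}M)$ over positive diagonal $D$.

### 5.1. Sparse Hessians

**Lemma 5.1.** *Suppose that $G$ has a principal submatrix $\operatorname{diag}(M_1,\dots,M_{2j+1})$ with $\kappa^*(M_i)\ge\kappa$ for all $i$. If the corresponding principal submatrix of an SPD matrix $B$ is diagonal, then*

$$
\lambda_{j+1}(B^{-1}G)\ge\kappa\,\lambda_{n-j}(B^{-1}G).
$$

**Proof:** Let $B_i$ be the block of $B$ matching $M_i$, and let $\lambda$ be the median of the numbers $\lambda_{\max}(B_i^{-1}M_i)$. At least $j+1$ blocks have an eigenvalue $\ge\lambda$. At least $j+1$ blocks have their largest eigenvalue $\le\lambda$, and hence their smallest $\le\lambda/\kappa$. The Courant–Fischer theorem transfers both counts to $B^{-1}G$. □

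**Corollary 5.2.** *Let $G=\operatorname{diag}(M,\dots,M)$ have at least $6T+5$ blocks, and let $t\le T$ and $3T+3\le\min\{m,n-m\}$. Over deterministic methods with at most $T$ calls, at most $t$ of them solves with diagonal $B$,*

$$
\inf_{\rm methods}\ \sup_A\ \operatorname{err}=\frac12\left(\frac{\sqrt{\kappa^*(M)}-1}{\sqrt{\kappa^*(M)}+1}\right)^t.
$$

**Proof:** Lemma 5.1 gives $\kappa_{3T+2}\ge\kappa^*(M)$, and repeating one diagonal block gives $\kappa_0\le\kappa^*(M)$. Apply Theorem 4.2 and Proposition 3.1. □

By Lemma 5.1 the lower bound survives even if each $B$ may keep all but $6T+5$ of the blocks of $G$ exactly, with a new choice at every solve.

If $M$ is tridiagonal, then $\kappa^*(M)=\kappa(\operatorname{diag}(M)^{-1}M)$, as shown by Forsythe and Straus [8]. Indeed, after scaling $M$ to unit diagonal, alternating the signs in a top eigenvector gives a bottom eigenvector. These two vectors have the same length in every diagonal metric.

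For such blocks, including all blocks of order two, the bound (2) for the preconditioner of [3] is thus exactly four times the optimal error. In general, if $M$ has at most $\nu$ nonzeros per row, then $\kappa(\operatorname{diag}(M)^{-1}M)\le\nu\kappa^*(M)$ [17]. The usual iteration estimate can then be improved by at most a factor of order $\sqrt\nu$.

For other Hessians the trimming in (3) matters.

**Corollary 5.3.** *Let $G=\operatorname{tridiag}(-1,2,-1)$, $m=\lfloor n/2\rfloor$ and $0<\varepsilon\le\frac14$. With diagonal $B$, the number $T(\varepsilon)$ is within absolute constant factors of $\min\{n,\sqrt{n\ln(1/\varepsilon)}\}$.*

**Proof:** The choice $B=I$ gives $\sqrt{\kappa_j}\le\cot\frac{\pi(j+1)}{2(n+1)}$ for $2j+1\le n$. Let $\ell=\lfloor(n+1)/(2j+1)\rfloor$, and suppose $\ell\ge3$. Deleting every $\ell$-th index leaves $2j+1$ uncoupled blocks of order $\ell-1$. Lemma 5.1 and [8] then give $\sqrt{\kappa_j}\ge\cot\frac{\pi}{2\ell}\ge\sqrt3$.

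Hence $t_j$ is of order $n\ln(1/\varepsilon)/(j+1)$ for $j\le(n-2)/6$. For larger $j$ we have $j+t_j\ge n/6$. Minimizing over $j$ in Corollary 4.3 gives the result. □

### 5.2. Dense Hessians

We finish by showing that randomization does not improve the worst-case rate in (2).

**Theorem 5.4.** *Fix $\kappa>1$, $T\ge1$ and $0<\delta<1$. For all sufficiently large $n=2m$ there are an SPD matrix $G$ with $\kappa(\operatorname{diag}(G)^{-1}G)\le\kappa$ and a distribution of $A$ with the following property. For every $b\ne0$ and $t\le T$, every randomized method with at most $T$ calls, at most $t$ of them solves with diagonal $B$, satisfies*

$$
\Pr\Big(\operatorname{err}\ge\tfrac{1-\delta}{2}\,\sigma(\kappa)^t\Big)\ge1-\delta.
$$

**Proof:** Fix $1<\kappa'<\kappa$ and write $\sigma=\sigma(\kappa')$. Let $O$ be uniform in $SO(n)$, and put

$$
J=O\operatorname{diag}(I_m,-I_m)O^T,\qquad G=(I+\sigma J)(I-\sigma J)^{-1}=\frac{(1+\sigma^2)I+2\sigma J}{1-\sigma^2}.
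$$

Then $\kappa(G)=\kappa'$. By (7), $\max_i|J_{ii}|\to0$ in probability, so $\kappa(\operatorname{diag}(G)^{-1}G)\to\kappa'$. We shall prove that the number $\rho$ of Theorem 4.7 satisfies $\rho^2\ge\sigma^2-o(1)$ in probability. The result then follows by taking $\kappa'$ close to $\kappa$, fixing a suitable $O$, and applying Theorem 4.7 with a small enough parameter.

Scale a positive diagonal $B$ so that $\Delta=(B-I)(B+I)^{-1}$ has trace zero. Direct multiplication gives

$$
(I-\sigma J)(B-G)(I-\Delta)=2(\Delta-\sigma J),\qquad(I-\sigma J)(B+G)(I-\Delta)=2(I-\sigma J\Delta).
$$

The matrix $G^{-1/2}$ is a multiple of $I-\sigma J$. Hence the symmetric matrix $S$ that (5) associates with $G^{-1/2}BG^{-1/2}$ is

$$
S=(\Delta-\sigma J)(I-\sigma J\Delta)^{-1}=-\sigma J+(1-\sigma^2)\sum_{l\ge0}\sigma^l\Delta(J\Delta)^l. \tag{12}
$$

Put $p_l=\overline{\operatorname{tr}}\,(J\Delta)^{l+1}$ and $q_l=\overline{\operatorname{tr}}\,\Delta(J\Delta)^l$. We claim that for fixed $l$, the suprema of $|p_l|$ and $|q_l|$ over traceless diagonal $\Delta$ with $\|\Delta\|\le1$ tend to zero in probability.

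The distribution of $J$ is the same as for uniform $O\in O(n)$. We use asymptotic freeness for this group [5] in the following form. Suppose the deterministic symmetric matrices $\Delta$ are uniformly bounded and their spectral distributions converge. Then

$$
\mathbb E\,\overline{\operatorname{tr}}\,(X_1JX_2J\cdots X_lJ)\to0
$$

whenever each $X_i$ has the form $\Delta^a-(\overline{\operatorname{tr}}\,\Delta^a)I$. Passing to subsequences shows that the convergence is uniform over $\|\Delta\|\le1$.

This gives $\mathbb Ep_l\to0$. Next, $q_0=0$, and $q_l=\overline{\operatorname{tr}}\,\Delta^2J(\Delta J)^{l-1}$ for $l\geq1$. Centering $\Delta^2$ and using $J^2=I$, we get

$$
\mathbb Eq_l=(\overline{\operatorname{tr}}\,\Delta^2)\,\mathbb Eq_{l-2}+o(1),\qquad q_{-1}:=\overline{\operatorname{tr}}\,J=0.
$$

So $\mathbb Eq_l\to0$ by induction, again uniformly in $\Delta$.

Both $p_l$ and $q_l$ are $2(l+1)/\sqrt n$-Lipschitz in $O$. By (7), they deviate from their means by more than $u$ with probability at most $2\exp(-cu^2n^2/(l+1)^2)$. They are also $(l+1)$-Lipschitz in $\Delta$ for the spectral norm. For $u<1$ the admissible matrices $\Delta$ have a $u$-net of size at most $(3/u)^n$. A union bound proves the claim.

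Since $|p_l|,|q_l|\le1$ and $\sigma<1$, formula (12) now gives

$$
\overline{\operatorname{tr}}\,S=o(1),\qquad\overline{\operatorname{tr}}\,JS=-\sigma+o(1),
$$

uniformly in $B$. By the Cauchy–Schwarz inequality, $\overline{\operatorname{tr}}\,S^2\ge(\overline{\operatorname{tr}}\,JS)^2$. Together with (6) this yields $\rho^2\ge\sigma^2-o(1)$. □

## 6. Conclusions

The trimmed condition numbers (3) determine, up to an absolute constant, how many calls a deterministic method needs to solve (1) for the worst constraint matrix. Changing the preconditioner from one iteration to the next gains at most a constant factor over a well-chosen fixed one. For large problems whose Hessian repeats a block of order two, conjugate gradients with the preconditioner of Bergamaschi, Gondzio and Zilli already have the optimal rate among deterministic methods with diagonal approximations. Randomization does not improve the worst-case dependence on the condition number.

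The lower bounds count calls, and the hard matrices $A$ are in general dense. They do not cover methods that inspect the entries of $A$, nor preconditioners with an indefinite (1,1) block or with dual regularization. Primal regularization is covered, since it only changes $B$. The sharp randomized bound is proved only for the Hessians of Theorem 5.4. We do not know whether Corollary 5.2 extends to randomized methods.

## References

1. O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method," Numerische Mathematik, vol. 48, pp. 499–523, 1986.
2. J.-M. Azaïs and M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, 2009.
3. L. Bergamaschi, J. Gondzio, and G. Zilli, "Preconditioning indefinite systems in interior point methods for optimization," Computational Optimization and Applications, vol. 28, pp. 149–171, 2004.
4. M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in Conference on Learning Theory, 2020.
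5. B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," Communications in Mathematical Physics, vol. 264, pp. 773–795, 2006.
6. M. Dereziński, E.N. Epperly, and R.A. Meyer, "The matrix-vector complexity of Ax = b," arXiv:2602.04842, 2026.
7. D.J. Eyre and G.W. Milton, "A fast numerical scheme for computing the response of composites using grid refinement," European Physical Journal Applied Physics, vol. 6, pp. 41–47, 1999.
8. G.E. Forsythe and E.G. Straus, "On best conditioned matrices," Proceedings of the American Mathematical Society, vol. 6, pp. 340–345, 1955.
9. P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM," IEEE Transactions on Automatic Control, vol. 62, pp. 532–544, 2017.
10. N.I.M. Gould, M.E. Hribar, and J. Nocedal, "On the solution of equality constrained quadratic programming problems arising in optimization," SIAM Journal on Scientific Computing, vol. 23, no. 4, 2001.
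11. C. Greif, T. Rees, and D.B. Szyld, "Multi-preconditioned GMRES," Tech. Rep. TR-2011-12, Department of Computer Science, University of British Columbia, 2011.
12. C. Keller, N.I.M. Gould, and A.J. Wathen, "Constraint preconditioning for indefinite linear systems," SIAM Journal on Matrix Analysis and Applications, vol. 21, pp. 1300–1317, 2000.
13. A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
14. W. Prager and J.L. Synge, "Approximations in elasticity based on the concept of function space," Quarterly of Applied Mathematics, vol. 5, pp. 241–269, 1947.
15. Y. Saad, "A flexible inner-outer preconditioned GMRES algorithm," SIAM Journal on Scientific Computing, vol. 14, pp. 461–469, 1993.
16. O. Shamir, "A simple complexity lower bound for solving Ax = b," arXiv:2609.10874, 2026.
17. A. van der Sluis, "Condition numbers and equilibration of matrices," Numerische Mathematik, vol. 14, pp. 14–23, 1969.
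18. R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
19. B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in Advances in Neural Information Processing Systems 29, 2016.
20. R.Y. Zhang and J.K. White, "GMRES-accelerated ADMM for quadratic objectives," SIAM Journal on Optimization, vol. 28, pp. 3025–3056, 2018.
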